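# Two-Step Adaptive Search under a Resource Constraint: Short Proofs for the ARAP Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bashan, Raich, and Hero introduced a two-step adaptive resource allocation policy (ARAP) for locating a region of interest with a fixed budget. Their main theorem says that, under a uniform prior, ARAP with a uniform first step has expected cost no larger than that of an exhaustive search. Their proof first solves a constrained optimization problem. We give a proof that solves none: the effort given to a cell and the cost incurred there are ordered in the same way, so the theorem is an instance of Chebyshev's sum inequality. The argument allows any prior and any size of the uniform first step, and it identifies all cases of equality in the conditional cost. We also prove, by summing one elementary inequality, that ARAP's second step is optimal for any fixed first step that probes every cell. Neither proof uses derivatives, convexity, or optimality conditions.

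## I. Introduction

A sensor with a limited budget must examine $Q$ cells, only some of which belong to a region of interest (ROI). An exhaustive search gives every cell the same effort. An adaptive search takes a preliminary look and spends the remainder where the ROI now seems likely to be. Bashan, Raich, and Hero [1], [2] proposed a cost function for this task, together with a two-step policy called ARAP. Theorem 1 of [1] states that, with a uniform prior and a uniform first step, ARAP is never worse than exhaustive search in expected cost, and that the two tie when all posterior probabilities agree.

In [1] this follows from the optimality of ARAP, which is established in Appendix V of that paper. The argument there introduces a data-dependent Lagrange multiplier and separates three ranges of its value. It then verifies three properties of a family of intervals to show that the policy's threshold is well defined.

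This paper makes two contributions. (i) We prove the theorem without using optimality. Once ARAP is written as a maximum of two terms, the proof is a single identity whose summands are nonnegative. (ii) We prove the optimality statement as well, for any fixed first step with positive efforts, from one inequality applied to each cell. No result of [1], or of any other paper, is assumed.

Section I-A compares these proofs with earlier ones. Section II defines the cost, Section III contains the proofs, and Section IV concludes.

### A. Related work

Given the first observations, the second step minimizes $\sum_i w_i/x_i$ under a fixed total and lower bounds on the $x_i$. Without the bounds, the solution is Neyman's allocation [3]. With them, it is a known water-filling rule. Wei and Hero [4] obtain it, for a wider class of losses, from the first-order conditions of a convex program. In [5] they bound the resulting gain under a Bernoulli–Gaussian model. Wójciak [6] derives the rule from the Karush–Kuhn–Tucker conditions, as Wesołowski et al. [7] do for upper bounds. El Hanchi and Stephens [8] treat equal lower bounds in the context of importance sampling.

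The shortest earlier route we know is Everett's [9]. One adds a multiple of the budget to the cost, minimizes each term separately, and adjusts the multiplier to meet the budget. Duffield et al. [10] present this argument for the analogous problem with upper bounds. It still reaches the comparison with exhaustive search by solving the allocation problem. Our proof of Theorem 1 removes that step.

Its one tool is Chebyshev's sum inequality [11, Sec. 2.17], which we prove in passing. A related covariance criterion, for when an estimated allocation beats proportional allocation, appears in [12, App. A.3]. What we add is the observation that ARAP's form fixes the sign of this covariance, even when the lower bounds are active.

Our proof of optimality is a closer relative of Everett's argument, and the saving there is more modest. It replaces the one-variable minimizations by a sign check, which is complementary slackness in elementary form, and it yields a remainder term. Without lower bounds, that remainder is the classical formula for the loss from a non-optimal allocation [13, Ch. 5A]; see also [14]. Changing the weights so that a constrained allocation problem becomes unconstrained is also the device used for monotonicity constraints in [15, App. A.3].

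## II. Problem formulation

Let $I_i\in\{0,1\}$ indicate whether cell $i\in\{1,\ldots,Q\}$ lies in the ROI. The total effort available is $\lambda_T>0$. A two-step policy first spends a fixed amount $c_i>0$ on cell $i$, with $C=\sum_i c_i\leqslant\lambda_T$, and observes data $\boldsymbol y$. It then spends $\lambda(i,2)\geqslant0$, a function of $\boldsymbol y$. The cumulative efforts $\Lambda(i)=c_i+\lambda(i,2)$ must satisfy

$$\Lambda(i)\geqslant c_i,\qquad \sum_{i=1}^Q\Lambda(i)=\lambda_T. \tag{1}$$

The first step is *uniform* if $c_i=\lambda_1$ for all $i$. Exhaustive search is the allocation $\Lambda_U(i)=\lambda_T/Q$. The prior and the observation model are arbitrary.

For $\nu\in[\frac12,1]$, the cost minimized in [1, eq. (26)] is

$$J(\Lambda)=\mathrm E\left\{\sum_{i=1}^Q\frac{\nu I_i+(1-\nu)(1-I_i)}{\Lambda(i)}\right\}. \tag{2}$$

Since $\Lambda$ is a function of $\boldsymbol y$, conditioning gives $J(\Lambda)=\mathrm E\{J_{\boldsymbol y}(\Lambda)\}$, where

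$$J_{\boldsymbol y}(\Lambda)=\sum_{i=1}^Q\frac{w_i}{\Lambda(i)},\qquad w_i=(1-\nu)+(2\nu-1)\Pr(I_i=1\mid\boldsymbol y)\geqslant0. \tag{3}$$

It therefore suffices to compare the conditional costs $J_{\boldsymbol y}$ for each fixed $\boldsymbol y$.

## III. Search policy

### A. Closed form of the allocation

Two cases are *degenerate*: $C=\lambda_T$, where no effort remains, and $w_1=\cdots=w_Q=0$, where every allocation costs zero. In these cases we spread any remaining effort evenly. Otherwise the policy is as follows.

**Algorithm 1 (ARAP [1]):**

*Step 1:* Spend $c_i$ on cell $i$, observe $\boldsymbol y$, and compute the $w_i$.

*Step 2:* Put $r_i=c_i/\sqrt{w_i}\in(0,\infty]$. Relabel the cells so that $r_1\geqslant\cdots\geqslant r_Q$, and put $r_0=\infty$.

*Step 3:* Let $k_0$ be the index $k\in\{0,\ldots,Q-1\}$ for which

$$r_{k+1}<s_k\leqslant r_k,\qquad\text{where}\quad s_k=\frac{\lambda_T-\sum_{i\leqslant k}c_i}{\sum_{i>k}\sqrt{w_i}}. \tag{4}$$

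*Step 4:* Set $\lambda(i,2)=s_{k_0}\sqrt{w_i}-c_i$ for $i>k_0$, and $\lambda(i,2)=0$ for $i\leqslant k_0$.

We write $\Lambda_A$ for the resulting cumulative effort. For a uniform first step, multiplying (4) by $\lambda_1^{-1}\sum_{i>k}\sqrt{w_i}$ gives the tests (37) and (38) of [1], and Step 4 is its equation (42). For general $c_i$ this is Algorithm 2 of [1].[^1]

**Lemma 1:** In the nondegenerate case, exactly one $k$ satisfies (4). With $s=s_{k_0}>0$,

$$\Lambda_A(i)=\max\{c_i,\ s\sqrt{w_i}\},\qquad \sum_{i=1}^Q\Lambda_A(i)=\lambda_T. \tag{5}$$

*Proof:* The continuous function $F(t)=\sum_i\max\{c_i,t\sqrt{w_i}\}$ equals $C<\lambda_T$ on $[0,r_Q]$ and then increases strictly to infinity. So $F(t)=\lambda_T$ has a single root $s>r_Q$.

For finite $t\in(r_{k+1},r_k]$, the $i$th maximum is $c_i$ if $i\leqslant k$ and $t\sqrt{w_i}$ if $i>k$. On this interval the equation $F(t)=\lambda_T$ thus reads $t=s_k$. Hence $k$ satisfies (4) exactly when its interval contains $s$, and then $s_k=s$. The intervals partition $(r_Q,\infty]$, so there is one such $k$, and Step 4 gives (5). ■

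### B. Gain over exhaustive search

**Theorem 1:** Let $\nu\in[\frac12,1]$, and let the first step be uniform with $0<\lambda_1\leqslant\lambda_T/Q$. Then for any prior and every $\boldsymbol y$,

$$J_{\boldsymbol y}(\Lambda_A)\leqslant J_{\boldsymbol y}(\Lambda_U), \tag{6}$$

and consequently $J(\Lambda_A)\leqslant J(\Lambda_U)$. Equality holds in (6) if and only if $\lambda_1=\lambda_T/Q$, or $\nu=\frac12$, or the posterior probabilities $\Pr(I_i=1\mid\boldsymbol y)$ are all equal.

*Proof:* By (3), the $w_i$ are all equal exactly when one of the last two conditions holds. In the degenerate cases $\Lambda_A=\Lambda_U$ and the claims are immediate. Otherwise, by (5), the effort and the cost in cell $i$ are

$$x_i=\max\{\lambda_1,\ s\sqrt{w_i}\},\qquad g_i=\frac{w_i}{x_i}=\min\left\{\frac{w_i}{\lambda_1},\ \frac{\sqrt{w_i}}{s}\right\}.$$

Both are nondecreasing functions of $w_i$. Since $x_ig_i=w_i$ and $\sum_ix_i=\lambda_T$,

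$$0\leqslant\sum_{i<j}(x_i-x_j)(g_i-g_j)=Q\sum_i w_i-\lambda_T\sum_i g_i=\lambda_T\big[J_{\boldsymbol y}(\Lambda_U)-J_{\boldsymbol y}(\Lambda_A)\big]. \tag{7}$$

This proves (6), and taking expectations gives $J(\Lambda_A)\leqslant J(\Lambda_U)$.

If the $w_i$ are all equal, every summand in (7) vanishes. If not, let $w_j$ be the largest weight and let $w_i<w_j$. Then $x_j\geqslant\lambda_T/Q>\lambda_1$, so $x_j=s\sqrt{w_j}>x_i$. Also $g_j>g_i$, so this pair contributes a positive summand. ■

*Discussion:* Theorem 1 of [1] is the case of a uniform prior with $\lambda_1$ set to its optimized value $\lambda_1^*$. Neither choice plays a role in the proof. Identity (7) also gives the exact saving over exhaustive search.

### C. Optimality of the second step

**Theorem 2:** Fix $\nu\in[\frac12,1]$ and a first step $c_i>0$ with $C\leqslant\lambda_T$. For every $\boldsymbol y$, the allocation $\Lambda_A$ minimizes $J_{\boldsymbol y}$ subject to (1). Hence ARAP minimizes $J$ among two-step policies with this first step. In the nondegenerate case the minimizer of $J_{\boldsymbol y}$ is unique, and every $\Lambda$ obeying (1) satisfies

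$$J_{\boldsymbol y}(\Lambda)-J_{\boldsymbol y}(\Lambda_A)\geqslant\frac1{s^2}\sum_{i=1}^Q\frac{(\Lambda(i)-\Lambda_A(i))^2}{\Lambda(i)}. \tag{8}$$

*Proof:* In the degenerate cases all feasible allocations have the same cost. Otherwise $\Lambda_A$ is feasible by (5). Write $x_i=\Lambda_A(i)$ and $z_i=\Lambda(i)$. For each cell,

$$s^2w_i\left(\frac1{z_i}-\frac1{x_i}\right)\geqslant x_i^2\left(\frac1{z_i}-\frac1{x_i}\right)=(x_i-z_i)+\frac{(x_i-z_i)^2}{z_i}. \tag{9}$$

Indeed, if $x_i=s\sqrt{w_i}$, the inequality is an equality. If not, then $s^2w_i<x_i^2$ and $x_i=c_i\leqslant z_i$, so the common factor $1/z_i-1/x_i$ is nonpositive. Summing (9) and using $\sum_i(x_i-z_i)=0$ gives (8). Optimality and uniqueness follow, and taking expectations gives the statement about $J$. ■

*Discussion:* For a uniform first step, substitution of (5) in (3) shows that the nondegenerate minimum is

$$J_{\boldsymbol y}(\Lambda_A)=\frac1{\lambda_1}\sum_{i\leqslant k_0}w_i+\frac{\big(\sum_{i>k_0}\sqrt{w_i}\big)^2}{\lambda_T-k_0\lambda_1}. \tag{10}$$

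The value $\lambda_1^*$ is defined in [1, eq. (41)] as a minimizer of the expectation of (10). By Theorem 2, ARAP run with such a minimizer is optimal among all two-step policies whose first step is uniform. This is the optimality claim of [1, Sec. III-B].

### D. A note on the suboptimal policy

The cheaper rule of [1, eq. (59)] omits the threshold. When the weights are not all zero, it takes

$$\Lambda_{so}(i)=\lambda_1+\beta\sqrt{w_i},\qquad \beta=\frac{\lambda_T-Q\lambda_1}{\sum_j\sqrt{w_j}}.$$

Again $\sum_i\Lambda_{so}(i)=\lambda_T$, and both $\Lambda_{so}(i)$ and $w_i/\Lambda_{so}(i)$ are nondecreasing in $w_i$. Thus (7) applies to this rule too. With Theorem 2 we obtain, for any common $\lambda_1\in(0,\lambda_T/Q]$,

$$J_{\boldsymbol y}(\Lambda_A)\leqslant J_{\boldsymbol y}(\Lambda_{so})\leqslant J_{\boldsymbol y}(\Lambda_U).$$

## IV. Conclusions and future work

After a uniform first step, ARAP does at least as well as exhaustive search in expected cost because it gives more effort to cells of larger weight, while their cost still grows with the weight. The optimality of its second step is a separate fact, obtained by summing (9). We have not addressed whether a uniform first step is best among all first steps, nor the high-SNR analysis of [1]. Searches with more than two steps are a natural next case, where the difficulty is that early allocations change the distribution of the later weights.

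[^1]: As in [1, App. V-B], we take $c_i>0$. The proofs also allow $c_i=0$ in cells with $w_i>0$: read $w_i/0$ as $\infty$, and note that a competitor leaving such a cell empty has infinite cost. This covers the endpoint $\lambda_1=0$ under a uniform prior with positive probability, where the first step is uninformative and the $w_i$ are equal and positive.
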